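# Inhomogeneity can synchronize all but three neurons in any fully connected, nonreciprocal, excitatory network of canonical type-I neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two type-I neurons that exchange weak excitatory pulses of unequal strength are known to lock more stably when their firing rates differ. We extend this effect to networks of any size. Consider a fully connected excitatory network of $N\ge5$ phase oscillators with the canonical response curve $1-\cos\theta$. We prove that constant intrinsic frequencies can hold all but three neurons at arbitrarily small lags, on a local attractor, if and only if the weight matrix is not symmetric. For smooth type-I curves with a nonzero skewness integral, one exceptional neuron is enough for all positive weights. For every $N\ge3$ there is an open set of networks in which some exception is unavoidable. For both kinds of curve, in random networks with two-way connections, independent weights and mean degree $d\gg\log N$, the exceptional fraction is $O(\log N/d)$. The frequencies are designed rather than random, and the exceptional neurons are detuned by much more than the coupling strength.

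---

Whether a population of oscillators can keep a common phase is a basic question in physics, chemistry and biology [1]. In the nervous system, the relative timing of spikes is thought to control how signals pass between groups of cells [2]. Many neurons have a type-I phase response curve (PRC), meaning that an excitatory pulse can only advance their next spike. Such neurons are hard to synchronize by excitation [3,4], and differences in their firing rates are usually counted as a further obstacle.

Bolhasani and Valizadeh [5] showed that a mismatch can instead help. For two canonical type-I neurons with unequal synapses, it turns a half-stable synchronous state into a stable locked state that resists noise. Inhomogeneity has since been found to improve stability in networks whose nodes have several variables [6,7], and to induce frequency locking between modules coupled through higher harmonics [8]. An incoherent group can also stabilize a cluster whose members receive identical input [9], and a detuned hub can synchronize its neighbors through a phase-lagged coupling [10,11]. To our knowledge, none of this work decides when the effect of Ref. [5] is available in a network with arbitrary weights. Here we show that for fully connected networks the two-neuron condition, unequal synapses, is the complete criterion once three neurons may stay out of step.

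The model consists of $N$ neurons coupled by weak instantaneous pulses. After phase reduction and averaging [1,5], in a rotating frame and on the slow time scale, it reads

$$\dot\theta_i=\omega_i+\sum_{j\ne i}g_{ij}\,Z(\theta_i-\theta_j).\tag{1}$$

Here $\omega_i$ is a constant intrinsic frequency and $g_{ij}\ge0$ is the weight from $j$ to $i$. We call $Z$ *type-I* if it is $C^\infty$, $2\pi$-periodic and nonnegative, with $Z(0)=0$ and $Z''(0)>0$. The *canonical* PRC is $Z=1-\cos\theta$. A network is *fully connected* if $g_{ij}>0$ for all $i\ne j$, and *reciprocal* if $g_{ij}=g_{ji}$ for all $i\neq j$.

Let $C$ be a set of at least two neurons, which we call the cluster, and let $0<\delta<\pi$. The frequencies *$\delta$-synchronize* $C$ if there are a nonempty open set $U\subset\mathbb T^N$ and a time $T>0$ with two properties:

- the flow maps $\overline U$ into $U$ in time $T$;
- on every forward orbit from $\overline U$, any two phases in $C$ stay at circular distance less than $\delta$.

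Thus $U$ surrounds an attractor on which the cluster fires one-to-one with small lags. We call $C$ *stabilizable* if for every $\delta$ some frequencies $\delta$-synchronize it.

Since $Z'(0)=0$, the linearization of Eq. (1) vanishes at synchrony. For the canonical PRC the equation is also reversible under $(\theta,t)\to(-\theta,-t)$, so the synchronous state of identical neurons is never asymptotically stable. For two neurons the phase difference obeys

$$\dot\psi=\omega_1-\omega_2+(g_{12}-g_{21})(1-\cos\psi),\tag{2}$$

and a mismatch can create a stable fixed point exactly when $g_{12}\neq g_{21}$ [5]. Our main result is the corresponding statement for large networks.

**Theorem 1.** *Let the PRC be canonical and the network fully connected, with $N\ge5$. If the network is not reciprocal, some set of $N-3$ neurons is stabilizable. If it is reciprocal, no frequencies $\delta$-synchronize any cluster, for any $\delta<\pi$.*

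The second statement comes from conservation of phase volume, which is known for this coupling [12,13]. In a reciprocal network the divergence $\sum_{i,j} g_{ij}\sin(\theta_i-\theta_j)$ vanishes. The part of $U$ outside the image of $\overline U$ is then open and of zero volume, hence empty. So $U$ is both open and compact, and must be the whole torus, which contains phases at distance $\pi$.

The first statement uses a *hub* $k$ and two *helpers* $p,q$ with

$$g_{qp}\,g_{pk}>g_{kp}\,g_{pq}>0.\tag{3}$$

Every fully connected nonreciprocal network contains such a triple. Otherwise, exchanging $k$ and $q$ shows that $g_{qp}g_{pk}=g_{kp}g_{pq}$ for all distinct $k,p,q$. The ratio $g_{kp}/g_{pk}$ is then a number $r_p>0$ independent of $k$, and $r_pr_k=1$ for all $p\neq k$. With three or more neurons this forces every $r_p=1$, which is reciprocity.

We detune $k$, $p$ and $q$ from the cluster by approximately $\Delta$, $\Omega$ and $2\Omega-\Delta$, where $1\ll\Delta\ll\Omega$. The mechanism has three steps.

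First, the slow combination $\Theta=2\theta_p-\theta_q$ behaves as an extra canonical neuron. This *virtual neuron* has frequency close to $\Delta$ and weak synapses

$$g_{j\Theta}=\frac{g_{jp}g_{pq}}{2\Omega},\qquad g_{\Theta j}=\frac{g_{qp}g_{pj}}{2\Omega}.\tag{4}$$

Effective interactions produced by triplet resonances are familiar from Refs. [14,15].

Second, the hub and the virtual neuron form a pair of the kind in Eq. (2). Condition (3) says that $g_{\Theta k}>g_{k\Theta}$, so they can lock stably with the hub a quarter cycle ahead.

Third, the leader of such a pair amplifies small displacements of its own phase. This shifts its response to the cluster, and feeds back on the cluster as an attractive coupling from $j$ to $i$ of strength

$$\frac{g_{ik}\,g_{k\Theta}\,g_{kj}}{2\Delta^2}>0.\tag{5}$$

This coupling is very weak, and the direct synapses produce competing terms of the same order. We show that those terms cancel exactly, so Eq. (5) decides stability for all weights and all $N$.

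For an oblique PRC a simpler mechanism is available, of the kind found for hubs in Ref. [10]. Define the skewness

$$\chi=\frac1{2\pi}\int_0^{2\pi}Z'(u)Z(-u)\,du.$$

It vanishes for the canonical PRC and is nonzero for a generic one. For example, $Z=(1-\cos u)(1-\kappa\sin u)$ has $\chi=\kappa$.

**Theorem 2.** *Let the PRC be type-I with $\chi\ne0$ and the network fully connected, with $N\geq3$. Then every set of $N-1$ neurons is stabilizable.*

The remaining neuron is made fast if $\chi>0$ and slow if $\chi<0$.

Both positive statements are cases of a theorem for arbitrary wiring. Given a set of hubs outside $C$, draw an arrow $j\to i$ in $C$ whenever $g_{ik}g_{kj}>0$ for some hub $k$. The hubs *span* $C$ if all of $C$ can be reached along arrows from one neuron. In a fully connected network any single hub spans.

**Theorem 3.** *A cluster $C$ that is spanned by the hubs is stabilizable in each of the following cases.*

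*(a) The PRC is canonical, each hub has its own two helpers satisfying (3), and $C$ consists of all the other neurons.*

*(b) The PRC is type-I with $\chi\neq0$, and $C$ consists of all neurons other than the hubs.*

**Corollary.** *Let the PRC be canonical, or type-I with $\chi\ne0$. Connect each pair of neurons, in both directions, independently with probability $d/N$. Draw all weights independently from a fixed nondegenerate law on $(0,\infty)$. If $d/\log N\to\infty$, then with probability tending to one there is a stabilizable set that omits at most $3\lceil 2N\log N/d\rceil$ neurons.*

For $N=2$ no exceptional neuron is needed. This changes at $N=3$, even if periodic and chaotic attractors are allowed.

**Theorem 4.** *For every type-I PRC and every $N\ge3$, there are a $\delta>0$ and a nonempty open set of fully connected networks in which no frequencies $\delta$-synchronize all $N$ neurons.*

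In particular, the number of exceptions in Theorem 2 is optimal.

We now add independent white noises of amplitude $\sigma$ to Eq. (1). In a reciprocal canonical network the uniform density solves the Fokker–Planck equation. Every stationary distribution of phase differences is therefore flat, whatever the frequencies. The states constructed above behave very differently, and they do not depend on the averaging that led to Eq. (1).

**Proposition 5.** *Fix a network, a value of $\delta$, and the frequencies constructed in Theorem 3. There is a nonempty open set of initial phases for which the following hold.*

*(a) For small $\sigma$, the mean time until some lag in $C$ reaches $\delta$ is at least $e^{c/\sigma^2}$, with $c>0$.*

*(b) Consider the noiseless pulse-coupled network in which $\dot\theta_i=1+\varepsilon\omega_i$, and $\theta_i$ jumps by $2\pi\varepsilon g_{ij}Z(\theta_i)$ whenever $\theta_j$ passes a multiple of $2\pi$. For small $\varepsilon$, all lags in $C$ remain below $\delta$ forever.*

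In summary, one unequal pair of synapses anywhere in a fully connected network of canonical neurons allows inhomogeneity to synchronize all but three of them. Without such a pair, no inhomogeneity can stably synchronize even two. The detuning required is large compared with the coupling, although at weak coupling it is an arbitrarily small fraction of the firing rate. The attractors are local. The admissible frequencies form an open but narrow set, and our constants depend on $N$ and on the weights. We do not know whether three exceptions can always be reduced to two or one, and we do not treat noncanonical curves with $\chi=0$ in Theorems 1–3.

---

# Supplementary Material

Throughout, $\mathrm i$ is the imaginary unit, and $c,c'$ are positive constants that may change from line to line.

## I. Averaging for detuned oscillators

We use a standard form of higher-order averaging [16]. Let $\nu\in\mathbb R^n$ have algebraic entries. A Fourier mode $e^{\mathrm i m\cdot\phi}$ is *resonant* if $m\cdot\nu=0$. Write $\langle h\rangle$ for the resonant part of a function $h$. Write $Ih$ for the function obtained by deleting the resonant modes and dividing each other mode by $\mathrm i\,m\cdot\nu$. By Liouville's inequality these divisors are bounded below by a negative power of $|m|$, so $I$ preserves smoothness.

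Consider $\dot\theta=\nu/\eta+f(\theta)$, where $f$ is smooth and depends polynomially on some bounded parameters. The equations

$$R=\langle f(\phi+u)\rangle,\qquad u=\eta\, I\big[f(\phi+u)-Du\,R\big]\tag{S1}$$

recursively determine formal series $u=\sum_{r\ge1}\eta^ru_r(\phi)$ and $R=\sum_{r\ge0}\eta^rR_r(\phi)$. The first terms are

$$R_0=\langle f\rangle,\qquad u_1=If,\qquad R_1=\langle Df\,u_1\rangle,$$

$$u_2=I[Df\,u_1-Du_1R_0],\qquad R_2=\big\langle Df\,u_2+\tfrac12D^2f(u_1,u_1)\big\rangle.\tag{S2}$$

Since $\langle Du\,R\rangle=0$, Eq. (S1) implies

$$(1+Du)(\nu/\eta+R)=\nu/\eta+f(\phi+u).$$

Truncate $u$ after order $M$ and $R$ after order $M-1$. For small $\eta$, the substitution $\theta=\phi+u(\phi)$ is then a diffeomorphism, and it gives

$$\dot\phi=\nu/\eta+R(\phi)+O(\eta^M)$$

uniformly in $\phi$ and in the parameters. By induction:

- the coefficients $u_r,R_r$ are polynomial in the parameters;
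- they inherit every translation invariance of $f$;
- if $f$ is even, then $u$ is odd and $R$ is even.

**Lemma S1.** *Let $f_a=w_a-\sum_bg_{ab}\cos(\theta_a-\theta_b)$. Component $a$ of $u_{r+1}$ and of $R_r$ is a linear combination of products of $r+1$ factors, with coefficients independent of $w$ and $g$. Each factor is a component of $w$ or has the form $g_{bb'}e^{\pm\mathrm i(\phi_b-\phi_{b'})}$. The edges $bb'$ in a product, together with the vertex $a$, form a connected graph.*

*Proof.* We use induction in (S1). The Taylor expansion of $f_a(\phi+u)$ multiplies an edge $ab$ by components $a$ and $b$ of $u$. The term $(Du\,R)_a$ multiplies a product from $u_a$ by a product from $R_b$, where $b$ is a vertex of the first product. Both operations preserve connectedness and give the stated number of factors. The operators $I$ and $\langle\cdot\rangle$ only rescale or delete products. ∎

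We also use the following fact [17]. Let $K_{ij}\ge0$, and let $L$ be the operator $(Lx)_i=\sum_jK_{ij}(x_i-x_j)$ acting on vectors modulo constants. Suppose the graph with arrows $j\to i$ for $K_{ij}>0$ has a vertex from which all others can be reached. Then every eigenvalue of $L$ has positive real part, so there is a positive definite $P$ with $L^{\mathsf T}P+PL=1$.

## II. The virtual neurons

Sections II and III prove Theorem 3(a). Label the triples $(k_s,p_s,q_s)$, and let $\mu_s$ be the square root of the $s$th prime. These numbers are rationally independent. Call the hubs and the cluster neurons *slow*.

Let $\eta$ be small and put $\epsilon=\eta^6$. Choose the frequencies so that Eq. (1) becomes

$$\dot\theta=\nu/\epsilon+W+F(\theta),\qquad F_a=-\sum_bg_{ab}\cos(\theta_a-\theta_b),$$

with the following values.

| neuron | $\nu$ | $W$ |
|---|---|---|
| $i\in C$ | $0$ | $w_i$ |
| $k_s$ | $0$ | $\mu_s/\eta+w_{k_s}$ |
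| $p_s$ | $\mu_s$ | $0$ |
| $q_s$ | $2\mu_s$ | $-\mu_s/\eta-w_{\Theta_s}$ |

The bounded vector $w$ will be fixed in Sec. III.

In the time $t/\eta$ the vector field is $\nu/\eta^5+\eta(W+F)$, and $\eta W$ is bounded. Apply Sec. I with small parameter $\eta^5$ and $M=4$, and return to the time $t$. Keeping the name $\theta$ for the new variables, we obtain

$$\dot\theta=\nu/\epsilon+W+\langle F\rangle+\epsilon\langle DF\,IF\rangle+\epsilon\eta^3E+O(\eta^{18}).\tag{S3}$$

Here $E$ is an even, resonant trigonometric polynomial whose coefficients are polynomial in $\eta$ and $w$.

A resonant mode has $m_{p_s}=-2m_{q_s}$ for every $s$. It therefore depends only on the slow phases and on $\Theta_s=2\theta_{p_s}-\theta_{q_s}$. The term $F^0=\langle F\rangle$ is the original coupling among the slow neurons, and it vanishes on the helpers.

Next, $(IF)_a=-\sum_{b}g_{ab}\sin(\theta_a-\theta_b)/(\nu_a-\nu_b)$. Here and below, terms with zero denominator are omitted. It follows that

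$$(DF\,IF)_a=\sum_{b,e}\frac{g_{ab}g_{ae}}{2(\nu_a-\nu_e)}\big[\cos(2\theta_a-\theta_b-\theta_e)-\cos(\theta_b-\theta_e)\big]$$

$$\qquad\qquad+\sum_{b,e}\frac{g_{ab}g_{be}}{2(\nu_b-\nu_e)}\big[\cos(\theta_a-2\theta_b+\theta_e)-\cos(\theta_a-\theta_e)\big].$$

There are three kinds of term.

- A resonant term $\cos(\theta_b-\theta_e)$ or $\cos(\theta_a-\theta_e)$ is constant or involves slow phases only.
- The term $\cos(2\theta_a-\theta_b-\theta_e)$ is resonant when $\nu_a-\nu_b=-(\nu_a-\nu_e)$. The contributions of $(b,e)$ and $(e,b)$ then cancel.
- The term $\cos(\theta_a-2\theta_b+\theta_e)$ is resonant only when $b=p_s$ and $\{a,e\}=\{j,q_s\}$ with $j$ slow.

The last kind contributes

$$-\frac{g_{jp_s}g_{p_sq_s}}{2\mu_s}\cos(\theta_j-\Theta_s)\ \text{ to component }j,\qquad +\frac{g_{q_sp_s}g_{p_sj}}{2\mu_s}\cos(\Theta_s-\theta_j)\ \text{ to component }q_s.$$

Let $\vartheta$ collect the slow phases and the $\Theta_s$. Equation (S3) gives

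$$\dot\vartheta=\mu/\eta+w+F^0+\epsilon V+\epsilon V'+\epsilon\eta^3E+O(\eta^{18}),\tag{S4}$$

where $E$ has been rewritten in these variables. The vector $\mu$ is zero on $C$ and equals $\mu_s$ on both $k_s$ and $\Theta_s$. The field $V'$ is even and independent of all $\Theta_s$. The field $F^0+\epsilon V$ is again a cosine network, with the additional weights

$$g_{j\Theta_s}=\epsilon\,\frac{g_{jp_s}g_{p_sq_s}}{2\mu_s},\qquad g_{\Theta_sj}=\epsilon\,\frac{g_{q_sp_s}g_{p_sj}}{2\mu_s}.$$

Write $g_{\Theta_sk_s}=\epsilon a_s$ and $g_{k_s\Theta_s}=\epsilon b_s$. Condition (3) says that $a_s>b_s>0$.

Only the remainder in (S4) depends on variables other than $\vartheta$. All terms are invariant under a common rotation of the phases.

## III. Stability of the cluster

Apply Sec. I to (S4) without its remainder, using the frequency vector $\mu$, the small parameter $\eta$ and $M=18$. We again keep the old names for the new variables, which differ from the old ones by $O(\eta)$. The remainder of (S4) stays $O(\eta^{18})$.

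By resonance and rotation invariance, the truncated field $R$ depends only on $z=(y,\psi)$. Here $y$ lists the phase differences within $C$, and $\psi_s=\theta_{k_s}-\Theta_s$. The field $R$ is even in $z$.

Let $z^*$ be the point with $y=0$ and all $\psi_s=\pi/2$. At $\eta=0$ we have $R=w+\langle F^0\rangle$. The implicit function theorem therefore gives a bounded $w=w(\eta)$ with $R(z^*)=0$. This fixes all the frequencies.

**Reduction of the Jacobian.** Expand $R$ to first order in the perturbation $\epsilon(V+V')$. The zeroth-order part and the part linear in $V'$ are independent of the $\Theta_s$, and hence of $\psi$. They are even functions of $y$, so their derivatives vanish at $z^*$. Consequently

$$DR(z^*)=\epsilon\big[DB_0+\eta\,DB_1+\eta^2DB_2\big](z^*)+O(\epsilon\eta^3),$$

where $B_r$ is the coefficient of $\epsilon$ in $R_r$ for the cosine network $w+F^0+\epsilon V$.

The field $B_0=\langle V\rangle$ vanishes on $C$. It equals $-b_s\cos\psi_s$ on $k_s$ and $-a_s\cos\psi_s$ on $\Theta_s$.

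By evenness, the only modes that contribute to $\partial_yR_r$ at $y=0$ are those involving both $y$ and $\psi$. Such a mode involves at least four nodes: two in $C$ and a pair $k_s,\Theta_s$. By Lemma S1, a term of $R_r$ involves at most $r+2$ nodes. Hence

$$\partial_yB_0(z^*)=\partial_yB_1(z^*)=0.$$

For $r=2$, a contributing term in component $i\in C$ consists of three edges that form a tree on four nodes $\{i,j,k_s,\Theta_s\}$. It contains no factor $w$. For $j\ne i$, we may therefore compute $\partial R_{2,i}/\partial\theta_j$ separately in each of these four-node subnetworks, with any convenient $w$, and sum over $s$.

**The four-node calculation.** Drop the label $s$ from the nodes. Write the field as $f=f_0+A+\bar A$, where $f_0=\langle f\rangle$ and

$$A_a=-\tfrac12\sum_{l}g_{al}\,e^{\mathrm i(\theta_l-\theta_a)},\qquad A_l=-\tfrac12\sum_{a}g_{la}\,e^{\mathrm i(\theta_l-\theta_a)}.$$

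The index $a$ runs over $\{i,j\}$ and $l$ over $\{k,\Theta\}$, with $\theta_\Theta=\Theta$.

Equation (S2) gives $u_1=(A-\bar A)/(\mathrm i\mu_s)$. The part of $u_2$ that rotates like $A$ is $-(Df_0\,A-DA\,f_0)/\mu_s^2$. Terms cubic in $A,\bar A$ have no resonant part. Thus

$$\mu_s^2R_2=D^2f_0(A,\bar A)-2\operatorname{Re}\big[D\bar A\,(Df_0\,A-DA\,f_0)\big].\tag{S5}$$

Set $\theta_i=0$ and $\theta_j=x$, and choose $w$ so that $f_0=0$ at $x=0$. Then $f_0=O(x^2)$, and the term $DA\,f_0$ can be dropped. We differentiate component $i$ of (S5) with respect to $x$ at $x=0$. There are three contributions.

1. The first term is $g_{ij}\cos x\,|A_i-A_j|^2$. Since $\partial_xA_j=-\mathrm iA_j$, its derivative is $-2g_{ij}\operatorname{Im}(\bar A_iA_j)$.

2. The dependence of $\bar A_i$ on $\theta_i$ enters through $\partial_{\theta_i}\bar A_i=\mathrm i\bar A_i$ and $(Df_0A)_i=-g_{ij}\sin x\,(A_i-A_j)$. It contributes $+2g_{ij}\operatorname{Im}(\bar A_iA_j)$, which cancels the first contribution.

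3. The dependence of $\bar A_i$ on $\theta_l$ enters through $\partial_{\theta_l}\bar A_i=\frac{\mathrm i}2g_{il}e^{-\mathrm i\theta_l}$ and $(Df_0A)_l=g_{ll'}\sin(\theta_l-\theta_{l'})(A_l-A_{l'})$, where $l'$ is the partner of $l$. We have $\partial_xA_l=\frac{\mathrm i}2g_{lj}e^{\mathrm i\theta_l}$.

Only the third contribution remains, and it gives

$$\mu_s^2\,\frac{\partial R_{2,i}}{\partial\theta_j}=\frac12\sum_lg_{il}\,g_{ll'}\sin(\theta_l-\theta_{l'})\,\big[g_{lj}-g_{l'j}\cos(\theta_l-\theta_{l'})\big].$$

At $\psi=\pi/2$ the right side equals $\frac12(g_{ik}g_{k\Theta}g_{kj}-g_{i\Theta}g_{\Theta k}g_{\Theta j})$. The second product is of order $\epsilon^3$. Therefore

$$\frac{\partial B_{2,i}}{\partial\theta_j}(z^*)=K_{ij}:=\sum_s\frac{b_s}{2\mu_s^2}\,g_{ik_s}g_{k_sj}.$$

The diagonal derivatives follow because $R$ depends on the cluster phases only through their differences. The hubs span $C$, so the operator $L$ built from $K$ has a matrix $P$ as in Sec. I.

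**The trapping region.** Put $\zeta=\psi-\psi^*$ and $\Lambda=\operatorname{diag}(a_s-b_s)>0$. The fast term $\mu/\eta$ cancels in the equation for $z$, and we have shown that

$$\frac{d}{dt}\begin{pmatrix}y\\ \zeta\end{pmatrix}=\epsilon\begin{pmatrix}-\eta^2L+O(\eta^3)&O(\eta)\\O(\eta^2)&-\Lambda+O(\eta)\end{pmatrix}\begin{pmatrix}y\\ \zeta\end{pmatrix}+O\big(|y|^2+|\zeta|^2+\eta^{18}\big).$$

Let $Q=y^{\mathsf T}Py+|\zeta|^2/\eta$. The linear part contributes to $\dot Q$ at most

$$\epsilon\big[-c\eta^2|y|^2+c'\eta|y||\zeta|-c|\zeta|^2/\eta\big].$$

For small $\eta$ the cross term is absorbed by the other two, and this is at most $-c\,\epsilon\eta^2Q=-c\eta^8Q$. Since $|\nabla Q|\le c'\eta^{-1/2}Q^{1/2}$, the full equation gives

$$\dot Q\le-c\eta^8Q+c'\eta^{-1/2}Q^{1/2}\big(Q+\eta^{18}\big).$$

Put $Q_0=\eta^{18}$. On the shell $Q_0/4\le Q\le Q_0$, the first term has order $\eta^{26}$ and the second has order $\eta^{26.5}$. For small $\eta$ we conclude that

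$$\dot Q<0\quad\text{whenever}\quad Q_0/4\le Q\le Q_0.\tag{S6}$$

Regard $Q$ as a function of the original phases, and let $U=\{Q<Q_0\}$. This set is open and nonempty, and by (S6) the flow maps $\overline U$ into $U$ for every positive time. On $\overline U$ the original lags within $C$ are $O(\eta)$, which is less than $\delta$ for small $\eta$. This proves Theorem 3(a), and with it Theorem 1. ∎

## IV. Oblique phase response curves

We prove Theorem 3(b). Take $\omega=\nu/\eta+w$. Let $\nu$ vanish on $C$, and let its values on the hubs be square roots of distinct primes, multiplied by the sign of $\chi$.

Apply Sec. I with $M=4$. The resonant part is now the average over all hub phases, so $R$ depends only on $y$. As before, choose $w(\eta)$ so that $R(0)=0$. Since $Z'(0)=0$, we have $DR_0(0)=0$.

Let $Y$ be the zero-mean primitive of $Z$ minus its mean. Then

$$u_{1,a}=\sum_bg_{ab}\frac{Y(\theta_a-\theta_b)}{\nu_a-\nu_b},\qquad R_{1,i}=\sum_bg_{ib}\big\langle Z'(\theta_i-\theta_b)(u_{1,i}-u_{1,b})\big\rangle.$$

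Fix $i\in C$. The terms with $b\in C$ vanish because $\langle u_1\rangle=0$. If $b$ is a hub, the term containing $u_{1,i}$ is constant, and the terms of $u_{1,b}$ that involve a second hub average to zero. Hence

$$R_{1,i}=\text{const}-\sum_{k}\sum_{j\in C}\frac{g_{ik}g_{kj}}{\nu_k}\,\Gamma(\theta_i-\theta_j),\qquad \Gamma(x)=\frac1{2\pi}\int_0^{2\pi}Z'(x-t)Y(t)\,dt.$$

Integration by parts gives $\Gamma'(0)=\chi$. Therefore

$$\dot y=\big(-\eta L+O(\eta^2)\big)y+O(|y|^2+\eta^4),$$

where $L$ is built from $K_{ij}=\sum_kg_{ik}g_{kj}\,\chi/\nu_k\ge0$. The hubs span $C$, so we may take $Q=y^{\mathsf T}Py$. Then

$$\dot Q\le-c\eta Q+c'Q^{1/2}(Q+\eta^4).$$

This gives (S6) with $Q_0=\eta^4$, and the proof ends as in Sec. III. Theorem 2 is the case of one hub. ∎

## V. Random networks

We prove the Corollary. Put $\rho=d/N$ and $m=\lceil2\log N/\rho\rceil=o(N)$. Fix $m$ hubs, and divide the other neurons into three groups of at least $N/4$ neurons each.

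Every neuron that is not a hub is adjacent to a hub, except with probability at most $N(1-\rho)^m\le1/N$.

For each hub $k$ in turn, choose an unused $p$ in the first group with $g_{pk}>g_{kp}>0$. Then choose an unused $q$ in the second group with $g_{qp}>g_{pq}>0$. These choices satisfy (3). Each choice examines at least $N/5$ connections not examined in earlier choices, so it fails with probability at most $e^{-cd}$. Since $2me^{-cd}\to0$, all choices succeed with probability tending to one. This step is needed only for the canonical PRC.

Now split the hubs into two nonempty parts, the smaller of size $r$. A neuron of the third group is adjacent to both parts with probability at least $\frac14\min(1,\rho r)$. The probability that some split has no such neuron is at most

$$\sum_{r\ge1}N^re^{-dr/16}+2^me^{-N/16}\longrightarrow0.$$

So the hubs are connected to one another through the third group, which lies in $C$. Every neuron of $C$ is adjacent to a hub, and connections are two-way. The hubs therefore span $C$, and Theorem 3 applies. ∎

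## VI. Networks that cannot be fully synchronized

We prove Theorem 4. Choose numbers $0<\beta_j<1/2$ with $\sum\beta_j=1$ such that no signed sum $\sum\pm\beta_j$ vanishes. This is possible for every $N\ge3$. We consider weights near $g_{ij}=\beta_j$, and rescale time so that $Z''(0)=2$.

Near synchrony, use the coordinates $x_i=\theta_i-\sum_j\beta_j\theta_j$. They lie in the hyperplane $\sum\beta_ix_i=0$, which we give the inner product $(x,v)=\sum\beta_ix_iv_i$. An orbit with all lags below $\delta$ has $|x|\le\delta$. On this hyperplane,

$$\sum_j\beta_j(x_i-x_j)^2=x_i^2+|x|^2.$$

Equation (1) therefore becomes

$$\dot x=\varpi+\nabla H(x)+r(x),\qquad H=\tfrac13\sum_i\beta_ix_i^3,\tag{S7}$$

where $\varpi$ is the projection of $\omega$. The remainder satisfies $|r(x)|\le\gamma|x|^2$ and $\|Dr(x)\|\le\gamma|x|$ for $|x|\le4\delta$. The constant $\gamma$ is independent of $\omega$, and it tends to zero as $\delta$ and the neighborhood of weights shrink. We need two facts about $H$.

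*(i) The field $\varpi+\nabla H$ has finitely many zeros, and only the zero $x=0$ when $\varpi=0$.* At a zero, $x_i=\pm\sqrt{\tau^2+\max_j\varpi_j-\varpi_i}$ for some $\tau\ge0$. For each choice of signs, $\sum\beta_ix_i$ is analytic in $\tau$ on $[0,\infty)$ and asymptotic to a nonzero multiple of $\tau$. It therefore has finitely many zeros. When $\varpi=0$ it is exactly such a multiple.

*(ii) The Hessian of $H$ at $x$ has an eigenvalue at least $c_1|x|$, where $c_1>0$ depends only on $\beta$.* Let $x_k$ be the largest coordinate, so that $x_k\ge c|x|$. Put $v_i=\delta_{ik}-\beta_k$. The Hessian form at $v$ is $2\sum_i\beta_ix_iv_i^2=2\beta_k(1-2\beta_k)x_k$.

Suppose that some frequencies $\delta$-synchronize all neurons, with trapping set $U$. We show that this is impossible when $\gamma$ is small.

**Identical neurons.** Let $\varpi=0$. By (i), $\dot H\ge c|x|^4$, so every orbit that stays in $|x|\le\delta$ tends to $0$. At the times $T,2T,\dots$, an orbit from $U$ lies in a compact subset of $U$. Hence $U$ contains a point with $x=0$, and therefore also points with $H>0$. Their orbits cannot tend to $0$, because $H$ increases. This is a contradiction.

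**Nonidentical neurons.** Let $\varpi\neq0$ and fix a small $\kappa>0$. We claim that, for small $\gamma$, every orbit that stays in $|x|\le\delta$ eventually stays in a ball $|x-x_0|\le\kappa|x_0|$ with $x_0\ne0$.

If not, take a sequence of counterexamples with $\gamma\to0$. For each of them, $s=\limsup_{t\to\infty}|x(t)|$ is positive, because $0$ is not a fixed point. Averaging (S7) over time gives $|\varpi|\le c's^2$. Put $X=x/s$ and use the time $st$. Along a subsequence $\varpi/s^2\to\varpi_\infty$, and at late times

$$|X|\le2,\qquad X'=\nabla\tilde H(X)+o(1),\qquad \tilde H=(\varpi_\infty,X)+H(X),$$

with an error that tends to zero uniformly along the sequence.

By (i), $\tilde H$ has finitely many critical points. Surround them by disjoint outer balls of radius $\ell\le\kappa/2$, and by concentric inner balls of much smaller radius. Far along the sequence, and outside the inner balls, the derivative of $\tilde H$ along the orbit is at least $\frac12|\nabla\tilde H||X'|$ and is bounded away from zero. The orbit must therefore return to the inner balls at arbitrarily late times.

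An excursion from the inner balls that leaves an outer ball crosses the shell between radii $\ell/2$ and $\ell$. It raises $\tilde H$ by at least a constant $c_0>0$ that does not depend on the inner radius. Choose that radius so that $\tilde H$ differs from its critical value by less than $c_0/3$ on each inner ball. Each such excursion then ends near a strictly higher critical value, while every other excursion returns to the ball it left.

It follows that the orbit eventually stays in one outer ball. Its center has norm at least $1-\ell\ge\frac12$, since $\limsup|X|=1$. This contradicts the choice of the sequence and proves the claim.

After doubling $\kappa$, we may take $x_0$ from a fixed countable dense set. On the corresponding closed ball, the Jacobian of (S7) equals $S+O(\kappa+\gamma)|x_0|$, where $S$ is the Hessian of $H$ at $x_0$. Choose $\lambda\in(0,c_1|x_0|)$ at distance at least $c_1|x_0|/(2N)$ from the spectrum of $S$, and put

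$$J(v)=\big(\operatorname{sign}(S-\lambda)\,v,\ v\big).$$

If $v$ is the difference of two orbits in the ball, then for small $\kappa$ and $\gamma$

$$\dot J=2\lambda J+2\big(|S-\lambda|v,v\big)+O(\kappa+\gamma)|x_0||v|^2\ge2\lambda J.$$

By (ii), $J$ is positive on a top eigenvector of $S$. Two distinct points that differ by a multiple of this eigenvector cannot both stay in the ball forever.

The points that do stay thus form a compact set that meets each line in this direction at most once. By Fubini's theorem this set has measure zero. Every orbit from $U$ enters one of countably many such sets at an integer time, so $U$ has measure zero. This contradicts the fact that $U$ is open and nonempty. ∎

## VII. Noise and finite pulses

We prove Proposition 5 for initial phases with $Q<Q_0/4$. The function $Q$ is smooth on $\overline U$ and invariant under common rotation. By (S6) and compactness, $\dot Q\le-c$ on the shell $Q_0/4\le Q\le Q_0$.

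**(a)** Let $\mathcal L$ be the generator of the noisy system, and put $\Psi=e^{\kappa Q/\sigma^2}$. Then

$$\mathcal L\Psi=\kappa\sigma^{-2}\Psi\Big(\dot Q+\tfrac\kappa2|\nabla Q|^2+\tfrac{\sigma^2}2\nabla^2Q\Big).$$

For a small fixed $\kappa>0$ and small $\sigma$, this is nonpositive on the shell. Where $Q\le Q_0/4$, it is at most $c'\sigma^{-2}e^{\kappa Q_0/4\sigma^2}$. Let $\tau$ be the exit time from $U$. Dynkin's formula gives

$$e^{\kappa Q_0/\sigma^2}-e^{\kappa Q_0/4\sigma^2}\le c'\sigma^{-2}e^{\kappa Q_0/4\sigma^2}\,\mathbb E\tau.$$

Hence $\mathbb E\tau\ge e^{c/\sigma^2}$ for small $\sigma$.

**(b)** For small $\varepsilon$, each jump is an increasing map of the phase that fixes the multiples of $2\pi$. A pulse therefore never causes or undoes a spike. Simultaneous pulses may be applied in any order.

Take a time window of length $2\pi n$, where $n=\lfloor\varepsilon^{-1/2}\rfloor$, and put $h=2\pi n\varepsilon$. In this window each neuron fires $n+O(1)$ times, and the phase differences change by $O(h)$. When $j$ fires, the phase of $i$ is within $O(h)$ of the initial value of $\theta_i-\theta_j$, modulo $2\pi$. Since $\varepsilon=O(h^2)$, the total change of $\theta_i$ is

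$$2\pi n+h\Big[\omega_i+\sum_jg_{ij}Z(\theta_i-\theta_j)\Big]+O(h^2).$$

Thus $Q$ changes over the window by $h\dot Q+O(h^2)$, where $\dot Q$ is its derivative along Eq. (1). For small $\varepsilon$, the set $\{Q\le Q_0/2\}$ is mapped into itself by each window. Within a window $Q$ changes by only $O(h)$, so the orbit never leaves $U$. ∎
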